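# Constant-Factor Flat Fitting with an Almost Linear Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $j$-cylinder problem we are given $n$ points in $\mathbb{R}^d$, and we look for the $j$-dimensional flat that minimizes the largest distance to a point. For every $\alpha\ge 1$, we give a randomized $O(\alpha)$-approximation algorithm with running time
$$\exp\left(O\left(j^{1+1/\alpha}\log^{11}(2j)/\alpha^2\right)\right)\cdot(nd)^{O(1)} .$$
Time is measured in a real-number model in which explicit convex programs and eigenproblems are solved in polynomial time.

In particular, for every fixed $\eta\in(0,1]$, the constant factor $O(1/\eta)$ is achieved in time $2^{O(j^{1+\eta})}(nd)^{O(1)}$. By comparison, exhaustive search tries $2^{\Theta(j^2)}$ flats even when $d=2j$. We also obtain a randomized polynomial-time $O(j^{1/4}\log^3(2j))$-approximation.

## 1 Introduction

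Fitting a flat to a point-set is one of the basic ways of summarizing high-dimensional data. Under the maximum distance objective, the optimal value is called an outer radius in computational geometry. For linear subspaces it is the Kolmogorov width of approximation theory. Bădoiu, Har-Peled and Indyk [BHI02] showed that the ambient dimension is no obstacle when the flat is a point or a line, and Har-Peled and Varadarajan [HV02, HV04] extended this to flats of any fixed dimension $j$. At the other end, $j=d-1$ is the width problem, which is NP-hard to approximate within any constant [Bri02]. It remains to understand how fast the running time must grow with $j$.

Making the instance small does not answer this question. At the price of a constant factor, one can reduce to $2^{O(j)}$ points in dimension $2j$. However, a $j$-flat in that space still has $\Theta(j^2)$ degrees of freedom, and locating it to constant accuracy takes $\Theta(j^2)$ bits.

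We show that guessing an almost *linear* number of bits is enough to find a good flat. The algorithm strengthens a semidefinite relaxation by *random cuts*, which are read off from faces of the convex hull of the input. One such cut can give information about many directions at once.

Our results are as follows.

- In Section 2, we show that a fixed fraction of the Gaussian width of a symmetric polytope is collected on one subspace, by a map whose Lipschitz constant is roughly the width divided by the dimension of that subspace. Classical results relating Gaussian width to projections, such as [MP87], lose logarithmic factors in the width.

- In Section 3, we use this to draw a cut of "size" $r$ that is valid for the unknown optimum with probability exponentially small in $r$, up to logarithms. The sizes of the cuts we need add up to little more than the dimension. This yields a solution of the relaxation with small Gaussian width.

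- In Section 4, we derive the $O(\alpha)$-approximation algorithm. The $(1+\varepsilon)$-approximations of Har-Peled and Varadarajan [HV04] and Panigrahy [Pan04] take $\exp(e^{O(j^2)})\,nd$ time for constant $\varepsilon$, and in [HV02] the exponent of $n$ grows with $j$. We know of no earlier constant-factor algorithm running in $2^{o(j^2)}(nd)^{O(1)}$ time.

  For the width alone, trying random directions gives a factor $O(\alpha)$ with $2^{O(j/\alpha^2)}$ trials (see [BGK+01]). Our bound extends this trade-off to flats of every dimension and codimension, up to a factor $j^{1/\alpha}\log^{O(1)} j$ in the exponent.

  In polynomial time, the relaxation of Varadarajan, Venkatesh, Ye and Zhang [VVYZ07] gives the factor $O(\min\{\sqrt{\log n},\sqrt j\})$. We improve the dependence on $j$ to $O(j^{1/4}\log^3(2j))$.

The relaxation comes from [VVYZ07], and the plan of guessing until convex programming takes over comes from [BHI02]. We also use Moreau envelopes [Mor65], Gaussian interpolation, the log-determinant divergence (see [KSD09]), and the Chevet–Gordon inequalities [Gor85]. The link between Gaussian width and nearest-point projections is studied in [Cha14, PZ26]. Section 5 lists what remains open.

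**Model and notation.** We use exact real arithmetic and Gaussian samples. Eigendecompositions and explicit convex programs (quadratic, semidefinite and log-determinant) are treated as exactly solvable in polynomial time. We do not analyze bit precision.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $V\ominus E=V\cap E^\perp$. The letter $g$ denotes a standard Gaussian vector, and $\log$ has base two.

## 2 Gaussian width at a single scale

In this section and the next, we fix integers $N\ge2$ and $1\le q\le\log N$, and set $D=N^{1/q}\ge2$. We work in $\mathbb{R}^k$, where $k\le N$.

**Definition 2.1** A polytope $T\subset\mathbb{R}^k$ is *admissible* if it is given as the convex hull of a finite set that is symmetric about the origin, and all its points have length at most $\sqrt2$. Let $h(y)=\max_{p\in T}\langle p,y\rangle$, and let $\ell=\mathbf{E}\,h(g)$ be the *Gaussian width* of $T$. For $0<\theta\le1$, let
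$$\varphi_\theta(y)=\max_{p\in T}\left(\langle p,y\rangle-\frac{|p|^2}{2\theta}\right),\qquad \Phi(\theta)=\mathbf{E}\,\varphi_\theta(g),$$
and let $a_\theta(y)$ be the maximizer, which is the point of $T$ nearest to $\theta y$.

The following facts are standard. The function $\varphi_\theta$ is even and convex. Its gradient is $a_\theta$, which is $\theta$-Lipschitz. Outside finitely many hyperplanes, the Jacobian $a'_\theta(y)$ is $\theta$ times the orthogonal projection onto the direction space of the smallest face containing $a_\theta(y)$. Thus both $a_\theta$ and $a'_\theta$ can be computed in polynomial time.

We first derive a formula for the width that is gained between two scales.

**Lemma 2.2** *Let $\kappa=\theta/(D-1)$. For $s\in[0,1]$, let $u_s(z)=\mathbf{E}\,\varphi_\theta(z+sg)$, and let $z_s(y)$ minimize $u_s(z)+\frac\kappa2|z-y|^2$. Pick $s$ uniformly in $(0,1)$, pick $y\sim\mathcal N(0,(1-s^2)I)$, and let $H$ be the Hessian of $u_s$ at $z_s(y)$. Then*
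$$\Phi(\theta)-\Phi(\theta/D)=\mathbf{E}\left[s\operatorname{tr}\left(H^2(\kappa I+H)^{-1}\right)\right].$$

*Proof:* Let
$$v_s(y)=\min_z\left(u_s(z)+\tfrac\kappa2|z-y|^2\right),\qquad G(s)=\mathbf{E}\,v_s\left(\sqrt{1-s^2}\,g\right).$$
The functions $u_s$, and hence also $v_s$, are Lipschitz in $s$ and in their argument. So $G$ is continuous on $[0,1]$.

Since $u_1$ is even and convex, $G(1)=v_1(0)=u_1(0)=\Phi(\theta)$. Exchanging the minimum over $z$ with the maximum over $p$, and using $1/\theta+1/\kappa=D/\theta$, we get $v_0=\varphi_{\theta/D}$. Thus $G(0)=\Phi(\theta/D)$.

For $s>0$, the function $u_s(z)$ is smooth in $(s,z)$. Its Hessian satisfies $0\preceq H\preceq\theta I$, and the heat equation gives $\partial_su_s=s\operatorname{tr}H$. The point $z=z_s(y)$ solves $z+\nabla u_s(z)/\kappa=y$. It is therefore smooth in $(s,y)$, and its Jacobian in $y$ is $(I+H/\kappa)^{-1}$. Since $z$ is a minimizer,
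$$\partial_sv_s(y)=s\operatorname{tr}H,\qquad \nabla v_s(y)=\nabla u_s(z),\qquad \nabla^2v_s(y)=\kappa H(\kappa I+H)^{-1}.$$
These quantities are bounded, so we may differentiate under the expectation. For $0<s<1$ we obtain
$$G'(s)=\mathbf{E}_y\left[\partial_sv_s(y)-s\operatorname{tr}\nabla^2v_s(y)\right]=s\,\mathbf{E}_y\operatorname{tr}\left(H^2(\kappa I+H)^{-1}\right).$$
Integrating over $s$ proves the lemma. ■

Eigenvalues of $H$ that are much smaller than $\kappa$ contribute little to this formula. The remaining eigenvectors span the subspace we need.

**Lemma 2.3** *Let $T$ be admissible, with $\ell\ge100q$. Then there are $\theta\in\{1,D^{-1},\ldots,D^{-(q-1)}\}$ and $r\in\{1,\ldots,k\}$ with $\theta r\le65q^2D\ell$, for which the following holds. Given $\theta$ and $r$, a polynomial-time procedure finds, with probability at least $1/(16q)$, a point $z$, a number $s\in(0,1)$, and an orthogonal projection $\Pi$ of rank $r$, such that*
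$$\mathbf{E}\,\langle\Pi g,\,a_\theta(z+sg)\rangle\ \ge\ \frac{\ell}{10q}.\tag{1}$$

*Proof:* We have $h(y)-1/\theta\le\varphi_\theta(y)\le\theta|y|^2/2$. Hence $\Phi(1)-\Phi(1/N)\ge\ell-3/2\ge\ell/2$. It follows that one of the $q$ listed values of $\theta$ satisfies $\Phi(\theta)-\Phi(\theta/D)\ge\ell/(2q)$. Fix this value, and set
$$r=\min\left\{k,\ \lceil64q^2D\ell/\theta\rceil\right\}.$$

Draw $s$ and $y$ as in Lemma 2.2, and let $z=z_s(y)$. By Gaussian integration by parts,
$$A(z):=\mathbf{E}\left[a_\theta(z+sg)\,g^T\right]=s\nabla^2u_s(z)=sH .$$
The left side of (1) equals $\langle\Pi,A(z)\rangle$. Since $a_\theta$ takes values in $T$, we also have $s\operatorname{tr}H\le\ell$.

Thus the random variable $X=s\operatorname{tr}(H^2(\kappa I+H)^{-1})$ lies in $[0,\ell]$. Its mean is at least $\ell/(2q)$, so $X\ge\ell/(4q)$ with probability at least $1/(4q)$. With probability at least $1/(8q)$, we have both $X\ge\ell/(4q)$ and $s\ge1/(8q)$. Assume that this happens.

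If $r<k$, then every eigenvalue of $H$ after the $r$ largest is at most
$$\frac{\operatorname{tr}H}{r}\le\frac{8q\ell}{r}\le\frac{\theta}{8qD}\le\frac\kappa{8q}.$$
These eigenvalues together contribute at most $s\operatorname{tr}H/(8q)\le\ell/(8q)$ to $X$. Any other eigenvalue $\lambda$ contributes at most $s\lambda$. Hence the $r$ largest eigenvalues of $A(z)$ add up to at least $\ell/(8q)$. This also holds if $r=k$.

It remains to compute $z$ and $A(z)$ accurately enough. The function that $z$ minimizes is $(1/N)$-strongly convex, its gradient is $2$-Lipschitz, and $|z-y|\le\sqrt2N$. Moreover, $\nabla u_s$ is an average of points of $T$, so it can be estimated by sampling. Gradient descent with $N^{O(1)}$ evaluations of $a_\theta$ therefore finds a point $\tilde z$ with $|\tilde z-z|\le1/(2N)$. Another $N^{O(1)}$ samples give a symmetric matrix $\tilde A$ with $\|\tilde A-A(\tilde z)\|\le1/(2N)$. We take enough samples for both steps to succeed with probability at least $1/2$.

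Since $a_\theta$ is $1$-Lipschitz, $\|A(\tilde z)-A(z)\|\le|\tilde z-z|$. So $\tilde A$ is within $1/N$ of both $A(z)$ and $A(\tilde z)$. Let $\Pi$ project onto the top $r$ eigenvectors of $\tilde A$. Then
$$\langle\Pi,A(\tilde z)\rangle\ge\frac{\ell}{8q}-\frac{2r}N\ge\frac\ell{10q},$$
and we output $\tilde z$, $s$ and $\Pi$. ■

## 3 Random cuts

In this section, we show how to drive down the Gaussian width of a solution to the relaxation. We fix one more parameter $\sigma\in(0,1]$, and set $\delta=1/(32000\,q^3D)$.

**Definition 3.1** A *cut of size $r$* is a symmetric matrix $M$ with $\|M\|\le1$ and $\|M\|_F^2\le r$. A positive definite matrix $B$ *satisfies* the cut if $\langle I-B,M\rangle\ge2\delta r$.

We measure the distance of $B$ from the identity by
$$\Delta(B)=\operatorname{tr}B-\ln\det B-k\ \ge\ 0.$$

**Lemma 3.2** *If $B$ satisfies a cut of size $r$, then $\Delta(B)\ge\delta^2r$.*

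*Proof:* Let $Q=I+\delta M$. Expand the inequality $\Delta(Q^{1/2}BQ^{1/2})\ge0$, and use $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives
$$\Delta(B)\ge\ln\det Q-\delta\langle B,M\rangle\ge\delta\langle I-B,M\rangle-\delta^2\|M\|_F^2\ge\delta^2r.\qquad■$$

The next lemma is the main step. Suppose that an *unknown* covariance matrix $S$ makes $T$ look much thinner than the identity does. Then we can guess a cut that $S$ satisfies, at a price that depends on the size of the cut and only logarithmically on the dimension.

**Lemma 3.3** *There is a randomized polynomial-time procedure that receives an admissible polytope $T$ and outputs a cut together with its size. It has the following property. Let $S\succ0$ and $b\ge1$ satisfy*
$$\operatorname{tr}S\le401N,\qquad \mathbf{E}_{x\sim\mathcal N(0,S)}\,h(x)\le b,\qquad \ell\ge100qb/\sigma .$$
*Then there is an integer $r\ge1/\sigma^2$ such that, with probability at least $N^{-O(\sigma^2r)}$, the output has size $r$ and is satisfied by $S$.*

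*Proof:* The procedure picks $\theta$ and $r$ uniformly from the ranges in Lemma 2.3, and computes $z$, $s$ and $\Pi$. With probability $1/2$, it outputs $M=-\Pi$. Otherwise, it draws $g$, and computes
$$J=s\,a_\theta'\big(z+s(g+\Pi g)\big),\qquad M_0(g)=(4+\sigma^2)\,\frac{J\Pi+\Pi J}2-\sigma^2\,\Pi J\Pi .$$
It then outputs $M=M_0(g)/(6\theta)$. Since $\|J\|\le\theta$ and $\Pi$ has rank $r$, both outputs are cuts of size $r$.

With probability $N^{-O(1)}$, the values $\theta,r$ are those promised by Lemma 2.3, and (1) holds. Condition on this, and write $a=a_\theta$ and $w=\ell/(10q)$. Note that $w\ge10b/\sigma\ge10$. The left side of (1) is at most $\sqrt2\,\mathbf{E}|\Pi g|\le\sqrt{2r}$, so $r\ge1/\sigma^2$.

If $\langle S,\Pi\rangle\ge2r$, then $S$ satisfies the cut $-\Pi$, and we are done. So assume that $\langle S,\Pi\rangle<2r$. We first analyze the second output as if $g$ had been shifted by a sample from the unknown distribution.

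**Claim 3.4** *Let $x\sim\mathcal N(0,S)$ be independent of $g$. Then $\mathbf{E}\,\langle I-S,\ M_0(g+\frac\sigma2\Pi x)\rangle\ge w/2$.*

*Proof:* Set $y=2\Pi g+\sigma\Pi x$ and $\zeta=s(g-\Pi g+y)$. After the shift, $J=s\,a'(z+\zeta)$.

The vector $\zeta$ is a nondegenerate Gaussian, and $a$ is Lipschitz. So for any centered vector $\xi$ that is jointly Gaussian with $\zeta$, integration by parts gives
$$\mathbf{E}\,\langle\xi,a(z+\zeta)\rangle=\mathbf{E}\operatorname{tr}\big(a'(z+\zeta)\,\mathbf{E}[\zeta\xi^T]\big).$$
Taking $\xi=y$ and $\xi=x$, we get
$$\mathbf{E}\,\langle y,a(z+\zeta)\rangle=\mathbf{E}\,\langle J,\,4\Pi+\sigma^2\Pi S\Pi\rangle,\qquad
\mathbf{E}\,\langle x,a(z+\zeta)\rangle=\sigma\,\mathbf{E}\operatorname{tr}(J\Pi S).$$
By the definition of $M_0$, we have $\langle I-S,M_0\rangle=\langle J,4\Pi+\sigma^2\Pi S\Pi\rangle-(4+\sigma^2)\operatorname{tr}(J\Pi S)$. Therefore
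$$\mathbf{E}\,\langle I-S,M_0\rangle=\mathbf{E}\,\langle y,a(z+\zeta)\rangle-\frac{4+\sigma^2}{\sigma}\,\mathbf{E}\,\langle x,a(z+\zeta)\rangle.\tag{2}$$
As $a$ takes values in $T$, the subtracted term is at most $5b/\sigma\le w/2$.

To bound the first term, fix $g-\Pi g$, which is independent of $\Pi g$ and $x$. On the range of $\Pi$, consider the convex function
$$f(v)=\varphi_\theta\big(z+s(g-\Pi g)+sv\big)/s.$$
Its gradient at $y$ is $\Pi a(z+\zeta)$. By Jensen's inequality, $\mathbf{E}f(y)\ge\mathbf{E}f(2\Pi g)$ and $f(0)\le\mathbf{E}f(\Pi g)$. Using convexity twice more,
$$\mathbf{E}\,\langle y,\nabla f(y)\rangle\ \ge\ \mathbf{E}f(y)-f(0)\ \ge\ \mathbf{E}\,[f(2\Pi g)-f(\Pi g)]\ \ge\ \mathbf{E}\,\langle\Pi g,\nabla f(\Pi g)\rangle .$$
Averaged over $g-\Pi g$, the last expression is the left side of (1). Thus the first term in (2) is at least $w$. ■

Let $\mathcal G=\{u\in\mathbb{R}^k\mid\langle I-S,M_0(u)\rangle\ge w/4\}$. If $g\in\mathcal G$, then $S$ satisfies the cut. Indeed, since $\theta r\le65q^2D\ell$,
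$$\langle I-S,M\rangle\ge\frac{w}{24\theta}\ge\frac{r}{15600\,q^3D}\ge2\delta r .$$
We always have $\langle I-S,M_0\rangle\le6(k+\operatorname{tr}S)\le2412N$. So Claim 3.4 implies
$$\Pr\left[g+\tfrac\sigma2\Pi x\in\mathcal G\right]\ \ge\ \frac{w/4}{2412N}\ \ge\ \nu:=\frac1{1000N}.$$

We now remove the shift. The eigenvalues $\lambda_i$ of $\Pi S\Pi$ add up to less than $2r$, so
$$\mathbf{E}\,e^{|\Pi x|^2/(8r)}=\prod_i\left(1-\frac{\lambda_i}{4r}\right)^{-1/2}\le\sqrt2 .$$
Hence $|\Pi x|^2>8r\ln(4/\nu)$ with probability at most $\nu/2$. It follows that there is a fixed vector $v$ with $|v|^2\le2\sigma^2r\ln(4/\nu)$ and $\Pr[g+v\in\mathcal G]\ge\nu/2$. By the Cauchy–Schwarz inequality,
$$\frac\nu2\le\mathbf{E}\left[\mathbf 1_{\mathcal G}(g)\,e^{\langle g,v\rangle-|v|^2/2}\right]\le\Pr[g\in\mathcal G]^{1/2}\,e^{|v|^2/2}.$$
Thus $\Pr[g\in\mathcal G]\ge N^{-O(1+\sigma^2r)}$. Since $\sigma^2r\ge1$, the lemma follows. ■

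We next apply these cuts to the relaxation.

**Definition 3.5** Let $P\subset\mathbb{R}^k$ be finite. The *extent* of a linear subspace $E$ is $\operatorname{ext}(E)=\max_{p\in P}|\Pi_Ep|$. For an integer $m\ge1$, let
$$\mathcal C(P,m)=\left\{Y\ \middle|\ 0\preceq Y\preceq I,\ \operatorname{tr}Y=m,\ p^TYp\le1\text{ for all }p\in P\right\}.$$
For $Y\succeq0$, let $\ell(Y)=\mathbf{E}\max_{p\in P}|\langle p,Y^{1/2}g\rangle|$.

If $E$ has dimension $m$ and extent at most one, then $\Pi_E\in\mathcal C(P,m)$. By adding independent Gaussians, one sees that $\ell(Y)\le\ell(Y+Y')\le\ell(Y)+\ell(Y')$. Also, if $p^TYp\le1$ for all $p\in P$, then $\ell(Y)\le\sqrt{\operatorname{rank}Y}$. From now on, $\tau=1/400$.

**Theorem 3.6** *There is a randomized polynomial-time algorithm that receives $P\subset\mathbb{R}^k$ and $m$, and either fails or outputs some $Y\in\mathcal C(P,m)$. Let $E^*$ be any fixed $m$-dimensional subspace of extent at most one. Then with probability at least $\frac12\exp(-O(\sigma^2q^6D^2N\log^2N))$, the algorithm outputs a matrix $Y$ such that*

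*(i) $\ell(Y)\le200(q/\sigma)\sqrt m$, and*

*(ii) $\langle Y,\Pi_{E^*}\rangle\ge\|Y\|_F^2-\tau m$.*

*Proof:* Write $Y^*=\Pi_{E^*}$. Let $Y_0\succ0$ maximize the determinant subject to $0\preceq Y\preceq I$ and $p^TYp\le1$ for all $p\in P$. By optimality, every $Y\in\mathcal C(P,m)$ has $\operatorname{tr}(Y_0^{-1}Y)\le k$, and so $Y\preceq NY_0$. Define
$$Z(Y)=Y+\frac{Y_0}{N},\qquad \Psi(Y)=-\ln\det Z(Y)+\frac{200N}m\|Y\|_F^2 .$$
The function $\Psi$ is convex. Its values on $\mathcal C(P,m)$ differ by at most $R=N\ln(N^2+1)+200N$. Furthermore, $\ell(Z(Y^*))\le\sqrt m+1\le2\sqrt m$.

The algorithm maintains a convex set $\mathcal C$, which is initially $\mathcal C(P,m)$. Each round proceeds as follows.

1. Compute the minimizer $Y$ of $\Psi$ over $\mathcal C$, and set $Z=Z(Y)$.
2. With probability $1/2$, output $Y$ and stop.
3. Otherwise, apply Lemma 3.3 to the admissible polytope $T=\operatorname{conv}(\pm Z^{1/2}P)$. Keep in $\mathcal C$ only those $Y'$ for which $B(Y')=Z^{-1/2}Z(Y')Z^{-1/2}$ satisfies the cut. This adds one linear constraint.

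The algorithm fails if $\mathcal C$ becomes empty, or if the number of rounds exceeds $R/\delta^2+1$.

Suppose that $Y^*\in\mathcal C$ at the start of a round. By the optimality of $Y$, every $Y'\in\mathcal C$ satisfies
$$\langle\nabla\Psi(Y),Y'-Y\rangle=k-\operatorname{tr}B(Y')+\frac{400N}m\langle Y,Y'-Y\rangle\ge0.\tag{3}$$
Put $S=B(Y^*)$. Since $\operatorname{tr}S\ge0$, inequality (3) with $Y'=Y^*$ gives (ii). Since $\langle Y,Y^*\rangle\le m$, it also gives $\operatorname{tr}S\le401N$. Finally, for every $Y'\in\mathcal C$,
$$\Psi(Y')-\Psi(Y)=\langle\nabla\Psi(Y),Y'-Y\rangle+\Delta(B(Y'))+\frac{200N}{m}\|Y'-Y\|_F^2\ \ge\ \Delta(B(Y')).\tag{4}$$

There are two cases.

**Case 1:** $\ell(Z)<200(q/\sigma)\sqrt m$. Then $Y$ satisfies (i) as well, and the algorithm outputs it with probability $1/2$.

**Case 2:** $\ell(Z)\ge200(q/\sigma)\sqrt m$. The Gaussian width of $T$ is $\ell(Z)$, while $\mathbf{E}_{x\sim\mathcal N(0,S)}h(x)=\ell(Z(Y^*))$. So Lemma 3.3 applies with $b=2\sqrt m$. Thus, for some $r\ge1/\sigma^2$ and an absolute constant $c$, the following happens with probability at least $N^{-c\sigma^2r}$: the algorithm continues, adds a cut of size $r$, and keeps $Y^*$ in $\mathcal C$. By (4) and Lemma 3.2, the minimum of $\Psi$ then grows by at least $\delta^2r$.

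Let $\gamma=\Psi(Y^*)-\Psi(Y)$, which lies in $[0,R]$ as long as $Y^*\in\mathcal C$. By induction on $\lfloor\gamma/\delta^2\rfloor$, the algorithm succeeds within $\gamma/\delta^2+1$ rounds with probability at least $\frac12N^{-c\sigma^2\gamma/\delta^2}$. Substituting $\gamma\le R=O(N\log N)$ and the value of $\delta$ completes the proof. ■

## 4 The $j$-cylinder problem

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $1\le j<d$. For a flat $F$, let $\operatorname{radius}(P,F)=\max_{p\in P}\operatorname{dist}(p,F)$. Let $r_{opt}$ be the minimum radius over all $j$-flats. Our main result is the following.

**Theorem 4.1** *For any $\alpha\ge1$, one can compute a $j$-flat $F$ such that $\operatorname{radius}(P,F)=O(\alpha)\,r_{opt}$ with probability at least $2/3$. In the model of Section 1, the running time is*
$$\exp\left(O\left(\frac{j^{1+1/\alpha}\log^{11}(2j)}{\alpha^2}\right)\right)\cdot(nd)^{O(1)}.$$
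*All the hidden constants are absolute.*

### 4.1 The algorithm

We look for the orthogonal complement of the flat, which should be a subspace of prescribed dimension $m$ and small extent. The natural plan is to compute $Y$ by Theorem 3.6, and take the span of $m$ samples from $\mathcal N(0,Y)$. This works if the eigenvalues of $Y$ are small. Otherwise, the samples may be almost linearly dependent. We handle this as follows.

1. We reduce the ambient dimension to at most $2j$, and guess the optimal value.
2. We show that sampling works whenever $\|Y\|_F$ is small.
3. If $\|Y\|_F$ is large, then $Y$ is correlated with the optimum, by part (ii) of Theorem 3.6. We add this information to a second relaxation, whose large eigenvalues supply the other dimensions.
4. We set the parameters, and repeat the algorithm until it is likely to have succeeded.

### 4.2 Detailed description

#### 4.2.1 Step 1: Reducing the dimension

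Translate $P$ so that one of its points is the origin. Let $\rho$ be the optimal radius over *linear* $j$-dimensional subspaces. Then $r_{opt}\le\rho\le2r_{opt}$.

Following [VVYZ07], we minimize $\rho_0^2=\max_{p\in P}p^TYp$ subject to $0\preceq Y\preceq I$ and $\operatorname{tr}(I-Y)=j$. Clearly $\rho_0\le\rho$. The $i$-th smallest eigenvalue of $Y$ is at least $1-j/i$. Hence the span of the first $j$ eigenvectors has radius at most $\sqrt{j+1}\,\rho_0$. This proves the theorem if $\rho_0=0$ or $\alpha>\sqrt j$, so assume that neither holds.

Let $V_0$ be the span of the first $\min\{d,2j\}$ eigenvectors. Every point of $P$ is within distance $\sqrt2\rho_0$ of $V_0$. We know that $\rho\in[\rho_0,\sqrt{j+1}\,\rho_0]$. By trying $O(\log(2j))$ scalings, we may assume that $1/2\le\rho\le1$.

Project an optimal subspace onto $V_0$, and extend the result to a $j$-dimensional subspace of $V_0$. Its orthogonal complement in $V_0$ has dimension $m_0=\dim V_0-j$ and extent at most one. Conversely, if $E\subseteq V_0$ has dimension $m_0$, then $F=V_0\ominus E$ has dimension $j$, and
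$$\operatorname{radius}(P,F)^2\le2\rho_0^2+\operatorname{ext}(E)^2.$$
So it suffices to find an $m_0$-dimensional subspace of $V_0$ with extent $O(\alpha)$. We set $N=2j$.

#### 4.2.2 Step 2: Rounding by sampling

We use the Chevet–Gordon inequalities [Gor85]; see also [LT91, Corollary 3.21]. Let $K\subset\mathbb{R}^k$ be a compact symmetric set contained in the ball of radius $L$ about the origin. Let $h_K(y)=\max_{v\in K}\langle v,y\rangle$, and let $\Gamma$ be a $k\times m$ matrix of independent standard Gaussians. Then
$$\mathbf{E}\,h_K(g)-L\sqrt m\ \le\ \mathbf{E}\min_{|u|=1}h_K(\Gamma u)\ \le\ \mathbf{E}\max_{|u|=1}h_K(\Gamma u)\ \le\ \mathbf{E}\,h_K(g)+L\sqrt m.\tag{5}$$

**Lemma 4.2** *Let $Y\in\mathcal C(P,m)$ satisfy $\|Y\|_F^2\le2\tau m$ and $\ell(Y)\le\beta\sqrt m$. Then with probability at least $1/50$, the column space $E$ of $G=Y^{1/2}\Gamma$ has dimension $m$ and extent at most $250(\beta+1)$.*

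*Proof:* Apply (5) to $K=\pm Y^{1/2}P$. This gives $\mathbf{E}\max_{p\in P}|G^Tp|\le(\beta+1)\sqrt m$. So the maximum exceeds $50(\beta+1)\sqrt m$ with probability at most $1/50$.

Let $Y'$ be obtained from $Y$ by replacing the eigenvalues larger than $4\tau=1/100$ by zero. The removed eigenvalues add up to at most $\|Y\|_F^2/(4\tau)\le m/2$. Therefore
$$\mathbf{E}\,|Y'^{1/2}g|\ge\sqrt{(2/\pi)\operatorname{tr}Y'}\ge\sqrt m/2.$$
Let $\mu=\min_{|u|=1}|Gu|$. Since $Y'\preceq Y$, applying (5) to the image of the unit ball under $Y'^{1/2}$ gives $\mathbf{E}\,\mu\ge0.4\sqrt m$. On the other hand, $\mathbf{E}\,\mu^2\le\operatorname{tr}Y=m$. By the Paley–Zygmund inequality, $\mu\ge0.2\sqrt m$ with probability at least $1/25$.

Thus both bounds hold with probability at least $1/50$. The lemma follows, because $|\Pi_Ep|\le|G^Tp|/\mu$. ■

#### 4.2.3 Step 3: Getting exactly the right dimension

**Lemma 4.3** *Suppose that $V_0$ has dimension at most $N$ and contains an $m_0$-dimensional subspace of extent at most one. Then a polynomial-time algorithm finds an $m_0$-dimensional subspace of $V_0$ with extent $O(q/\sigma)$, with probability at least*
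$$\exp\left(-O\left(qD+\sigma^2q^7D^3N\log^2N\right)\right).$$

*Proof:* The algorithm works in *stages*. A stage receives a subspace $V$ and an integer $m\ge1$, where $V$ contains an unknown $m$-dimensional subspace $E^*$ of extent at most one. The first stage receives $V_0$ and $m_0$. Matrices defined on a subspace are extended by zero on its orthogonal complement.

A stage maintains a convex set $\mathcal A$. Initially, this is the set $\mathcal C(\Pi_VP,m)$, formed inside $V$. Let $X$ be the element of $\mathcal A$ of least Frobenius norm. Let $U$ be the span of the eigenvectors of $X$ with eigenvalue at least $\tau/2$. Since $p^TXp\le1$ for all $p\in P$, we have $\operatorname{ext}(U)^2\le2/\tau$.

If $\dim U\ge m$, we keep an $m$-dimensional subspace of $U$ and finish. Otherwise, let $m'=m-\dim U$ and $V'=V\ominus U$. Then $E^*\cap V'$ contains a subspace $E'$ of dimension $m'$, whose extent is at most one.

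**Case 1:** $m'\le m/D$. We keep $U$, and start a new stage with $V'$ and $m'$.

**Case 2:** $m'>m/D$. We run the algorithm of Theorem 3.6 inside $V'$, with dimension $m'$, and obtain a matrix $Y$. Call this run *successful* if (i) and (ii) hold with respect to $E'$.

- If $\|Y\|_F^2\le2\tau m'$, we round $Y$ by Lemma 4.2, keep both $U$ and the resulting subspace, and finish.

- Otherwise, we add the constraint $\langle Y,\cdot\rangle\ge\tau m'$ to $\mathcal A$, recompute $X$, and continue the stage. If the run was successful, then
$$\langle Y,\Pi_{E^*}\rangle\ge\langle Y,\Pi_{E'}\rangle\ge\|Y\|_F^2-\tau m'\ge\tau m',$$
so $\Pi_{E^*}$ stays in $\mathcal A$.

We abort if a run fails to produce a matrix, or if $\mathcal A$ becomes empty.

Consider one added constraint, and let $X^+$ be the new minimizer. The matrix $Y$ is supported on $V'$, where the eigenvalues of $X$ are below $\tau/2$. So $\langle Y,X\rangle\le\tau m'/2$, while $\langle Y,X^+\rangle\ge\tau m'$. Using the optimality of $X$ and the bound $\|Y\|_F^2\le m'$, we get
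$$\|X^+\|_F^2-\|X\|_F^2\ \ge\ \|X^+-X\|_F^2\ \ge\ \frac{(\tau m'/2)^2}{\|Y\|_F^2}\ \ge\ \frac{\tau^2m}{4D}.$$
Since $\|X\|_F^2\le m$ throughout, a stage makes $O(D)$ runs. Since $m_0\le N=D^q$, there are at most $q+1$ stages.

Thus there are $O(qD)$ runs and at most one rounding. Conditioned on the earlier runs being successful, each run succeeds with the probability given in Theorem 3.6. Multiplying these bounds gives the stated probability.

When everything succeeds, the subspaces we kept are mutually orthogonal, and their dimensions add up to $m_0$. Their sum $E$ satisfies
$$\operatorname{ext}(E)^2\le\frac{2(q+1)}{\tau}+250^2\left(\frac{200q}\sigma+1\right)^2=O\left(\frac{q^2}{\sigma^2}\right).\qquad■$$

#### 4.2.4 Step 4: Setting the parameters

*Proof of Theorem 4.1:* Recall that $N=2j$ and $1\le\alpha\le\sqrt j$. Set
$$q=\min\{\lceil3\alpha\rceil,\lfloor\log N\rfloor\},\qquad \sigma=\frac{q}{4\alpha}\le1.$$
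Then $q/\sigma=4\alpha$, so Step 1 and Lemma 4.3 produce a flat of radius $O(\alpha)\,r_{opt}$.

If $q=\lceil3\alpha\rceil$, then $D^3\le N^{1/\alpha}$. Otherwise, $D\le4$. In both cases $D^3=O(j^{1/\alpha})$. Also, $\sigma^2N\ge1/8$, so the term $qD$ in Lemma 4.3 is dominated by the other term. One execution therefore succeeds with probability at least $e^{-t}$, where
$$t=O\left(\frac{q^9D^3N\log^2N}{\alpha^2}\right)=O\left(\frac{j^{1+1/\alpha}\log^{11}(2j)}{\alpha^2}\right).$$
For each scaling in Step 1, we perform $\lceil2e^t\rceil$ independent executions. We return the flat of smallest radius found. ■

**Corollary 4.4** *Let $n\ge2$. In the same model, randomized algorithms achieve the following approximation factors for the $j$-cylinder problem, with constant probability:*

*(i) $O(1/\eta)$, in time $2^{O_\eta(j^{1+\eta})}(nd)^{O(1)}$, for any fixed $\eta\in(0,1]$;*

*(ii) $O(\log^{11/2}(2j))$, in time $2^{O(j)}(nd)^{O(1)}$;*

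*(iii) $O(j^{1/4}\log^3(2j))$, in polynomial time.*

*Proof:* For (i), take $\alpha=2/\eta$. For (ii), take $\alpha=\log^{11/2}(2j)$, and note that $j^{1/\alpha}=O(1)$.

For (iii), take $\alpha=\log^{11/2}(2j)\cdot\max\{1,\sqrt{j/\log n}\}$. The running time is then polynomial. Also run the $O(\sqrt{\log n})$-approximation algorithm of [VVYZ07], which takes randomized polynomial time for every $j$, and keep the better flat. If $\log n\ge j$, then $\alpha$ is already within the claimed bound. Otherwise, the smaller of the two factors is at most their geometric mean, which is $O(j^{1/4}\log^{11/4}(2j))$. ■

**Remark 4.5** The quantity $j/\alpha^2$ also governs the size of core-sets. Let $P$ be a fine net of the unit sphere in $\mathbb{R}^{j+1}$, so that $r_{opt}>1/2$. A random hyperplane through the origin is at distance more than $1/(2\alpha)$ from a given point with probability at most $2e^{-j/(8\alpha^2)}$. Hence a subset of $P$ whose optimal radius is at least $r_{opt}/\alpha$ has at least $\frac12e^{j/(8\alpha^2)}$ points. Up to the factor $j^{1/\alpha}\log^{11}(2j)$, the exponent in Theorem 4.1 is thus what is needed just to write down a core-set. This is not a lower bound for arbitrary algorithms, and we do not prove one.

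## 5 Conclusions

A flat has quadratically many degrees of freedom in its dimension, but it can be fitted to within a constant factor after an almost linear number of guesses. The constants in our approximation factors are large, and we made no attempt to optimize them.

Our factor grows as the exponent $1+\eta$ approaches one, because Lemma 2.3 uses only one of $q$ scales. We leave open whether one absolute constant is achievable in time $2^{O(j)}(nd)^{O(1)}$. A cut that uses all the scales together might settle this.
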